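# Comparing the Contraction of $f$-Divergences via Functional Domination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the contraction of $D_f$ forces $D_g$ to contract at a comparable rate, uniformly over all finite channels and reference measures. Suppose that $g(0)<\infty$ and that $f,g$ satisfy a regularity condition met by the power, Jensen–Shannon and triangular divergences. Then this happens if and only if $f''/f'$ is dominated by a multiple of $g''/g'$ near infinity. The same condition characterizes the comparison of $\Phi$-Sobolev constants of finite Markov chains, and every failure is visible on three letters. We also show that relative entropy controls every $D_g$ with $1/g''$ concave, within a factor 2 for the contraction gaps of finite channels and chains, and with no loss for diffusions. Finally, we characterize the contraction gap of relative entropy, up to universal constants, by $L^p$ inequalities on small sets.

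## I. Basic Definitions

Alphabets are finite, except in Section III-B. A *generator* is a differentiable, strictly convex $f\colon(0,\infty)\to\mathbb R$ with $f(1)=f'(1)=0$. Its limit at zero is denoted by $f(0)$. For strictly positive probability measures $P,Q$, let
$$D_f(P\|Q)=\sum_x Q(x)\,f\Big(\frac{P(x)}{Q(x)}\Big).$$
The power generators $f_\alpha$, $\alpha\in\mathbb R$, are defined by $f_\alpha''(t)=t^{\alpha-2}$. Relative entropy corresponds to $r=f_1$.

**Definition 1.** For a channel $W$ and a Markov rate matrix $L$, let
$$\eta_f(Q,W)=\sup_{P\ne Q}\frac{D_f(PW\|QW)}{D_f(P\|Q)},$$
$$\lambda_f(Q,L)=\inf_{P\neq Q}\;-\frac{d}{d\tau}\ln D_f(Pe^{\tau L}\|Qe^{\tau L})\Big|_{\tau=0}.$$
Outputs of probability zero are discarded.

The first quantity is the contraction coefficient at $Q$. For stationary $Q$, the second is the $\Phi$-Sobolev constant, and $\lambda_r$ is the modified log-Sobolev constant.

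Write $[s,t]$ for the interval between $s$ and $t$, in either order. The Bregman divergence of $f$ is
$$B_f(s,t)=f(s)-f(t)-(s-t)f'(t)=\int_{[s,t]}|f'(y)-f'(t)|\,dy=\int_{[s,t]}|s-x|\,df'(x).\tag{1}$$
If $s',t'$ are the projections of $s,t$ onto an interval $I$, it follows that
$$B_f(s',t')\le\int_{[s,t]\cap I}|s-x|\,df'(x).\tag{2}$$
With $\mathrm{Ent}_f(Z)=\mathbb Ef(Z)-f(\mathbb EZ)$, we also have
$$\mathbb E B_f(Z,z)=\mathrm{Ent}_f(Z)+B_f(\mathbb EZ,z).\tag{3}$$

**Definition 2.** A *network* is a finite set with weights $w(x,y)\ge0$ and a probability measure $Q$ that is not a point mass. Zero masses are allowed. With expectations under $Q$, let
$$\mathcal E_f(h)=\sum_{x,y}w(x,y)B_f(h(x),h(y)),\qquad \gamma_f=\inf_h\frac{\mathcal E_f(h)}{\mathbb Ef(h)}.$$
The infimum is over *admissible* $h$, meaning $h>0$, $\mathbb Eh=1$ and $\mathrm{Var}(h)>0$.

**Remark 1.** Both parts of Definition 1 are special cases. Differentiation gives $\lambda_f=\gamma_f$ for $w(x,y)=Q(x)L(x,y)$, $x\neq y$. For a channel, take the disjoint union of the two alphabets, give the outputs mass zero, and set $w(x,y)=Q(x)W(y|x)$. By (3), the best value of $h$ at an output $y$ is $\bar h(y)=\mathbb E[h(X)|Y=y]$. Hence $\gamma_f=1-\eta_f$.

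If $f\in C^2$ and $f''(1)>0$, letting $h$ tend to 1 gives the Poincaré inequality
$$\gamma\,\mathrm{Var}(\chi)\le\sum_{x,y}w(x,y)\big(\chi(x)-\chi(y)\big)^2\quad\text{for all real }\chi,\tag{4}$$
with $\gamma=\gamma_f$.

Sason and Verdú [1] showed that the best constant in $D_f\le C D_g$ is $\sup f/g$. We study the corresponding problem for $\eta_f$ and $\lambda_f$.

After maximization over $Q$, all operator convex generators have the same contraction coefficient [2]. For fixed $Q$, (4) gives the known bound $\eta_{\chi^2}\le\eta_f$ [3], while the reverse bounds in [4] depend on the smallest mass of $Q$. The closest uniform comparison for Markov chains is due to Adamczak, Polaczyk and Strzelecki [5]. They proved that the modified log-Sobolev inequality implies Beckner's inequalities up to a universal constant. For diffusions, Cattiaux and Guillin [6] studied general generators through capacities.

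## II. Functional Domination

### A. Basic Tool

The functions to be compared are now Bregman divergences, and changes of variable are allowed.

Let $Z>0$ be a nonconstant random variable with mean 1 and finitely many values. Consider finite families of numbers $\mu_j\ge0$ and positive functions $\psi_j$ such that $\mathbb E\psi_j(Z)=1$ and
$$\sum_j\mu_jB_f(\psi_j(s),\psi_j(t))\le B_g(s,t)\tag{5}$$
for all values $s,t$ of $Z$. Let $c(Z)$ be the supremum of $\sum_j\mu_j\mathbb Ef(\psi_j(Z))/\mathbb Eg(Z)$ over these families.

**Theorem 1.** For all generators $f$ and $g$,
$$\inf_{(Q,L):\,\lambda_f>0}\ \frac{\lambda_g(Q,L)}{\lambda_f(Q,L)}=\inf_Z c(Z).$$

*Proof.* For admissible $h$, take $Z=h(X)$ with $X\sim Q$. Summing (5) against $w$ gives $\mathcal E_g(h)\ge\lambda_f\,c(Z)\,\mathbb Eg(h)$.

Conversely, fix $Z$ and $c>c(Z)$. Let $\mathcal K$ be the convex hull of the vectors
$$\big(B_f(\psi(s),\psi(t))/\mathbb Ef(\psi(Z))\big)_{s\ne t},$$
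where $\psi$ is positive and nonconstant with $\mathbb E\psi(Z)=1$. By the choice of $c$, no element of $\mathcal K$ lies coordinatewise below $b=\big(B_g(s,t)/(c\,\mathbb Eg(Z))\big)_{s\ne t}$.

Separation yields a nonzero $w\ge0$ with $\inf_{v\in\mathcal K}\langle w,v\rangle\ge\langle w,b\rangle>0$. Let $Q$ be the law of $Z$, and let $L(s,t)=w(s,t)/Q(s)$ for $s\ne t$. Then $\lambda_f\ge\langle w,b\rangle\ge\lambda_g/c$. ∎

### B. An Explicit Criterion

For $t\ge2$, define
$$\varepsilon_f(t)=\frac{tf''(t)}{f'(t)},\qquad \kappa(t)=\frac{\varepsilon_f(t)}{\varepsilon_g(t)},\qquad \bar\kappa=\sup_{t\ge2}\kappa(t).$$

**Definition 3.** A generator $f\in C^2$ is *doubling* if, for some $K$, we have $0<f''(s)\le Kf''(t)$ whenever $\frac12\le s/t\le2$. It is *regular* if $K$ can also be chosen so that, for $2\le s\le t$,
$$\varepsilon_f(t)\le K\varepsilon_f(s),\tag{6}$$
and, in the case that $f'$ is unbounded above,
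$$\varepsilon_f(s)\le K\sqrt{t/s}\;\varepsilon_f(t).\tag{7}$$

The following theorem is our main result.

**Theorem 2.** Let $f$ and $g$ be regular, with $g(0)<\infty$. The following are equivalent.

- a) $\bar\kappa<\infty$.
- b) For some $c>0$, $\eta_g\le\eta_f^{\,c}$ for all $(Q,W)$.
- c) For some $c>0$, $1-\eta_g\ge c(1-\eta_f)$ for all $(Q,W)$.
- d) Statement c) holds for channels with three inputs and two outputs.
- e) For some $c>0$, $\lambda_g\ge c\lambda_f$ for all $(Q,L)$.
- f) Statement e) holds for three-state chains that are reversible with respect to $Q$.

If $f'$ is unbounded above, $g$ need only be doubling rather than regular. The implications d) ⇒ a) and f) ⇒ a) also hold when $g(0)=\infty$.

**Example 1.** The generators below are regular and finite at zero. The contraction of each controls that of every divergence in its own row or a higher row, and of none in a lower row.

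| Divergence | Order of $\varepsilon_f(t)$ |
|---|---|
| $\chi^2$, and $f_\alpha$ with $\alpha>1$ | $1$ |
| Relative entropy, and $f''(t)=t^{-1}\ln^{a-1}(e+t)$ with $a>0$ | $1/\ln t$ |
| Squared Hellinger distance | $t^{-1/2}$ |
| Jensen–Shannon divergence | $t^{-1}$ |
| Triangular discrimination | $t^{-2}$ |

The five named divergences have the same coefficient after maximization over $Q$ [2]. For fixed $Q$ they fall into five different classes.

**Remark 2.** The assumption $g(0)<\infty$ cannot be dropped. Let $f(t)=(t-1)^2$ and $g(t)=(t-1)^2(1+1/t)$, so that $\bar\kappa<\infty$. Take $Q=(1-q,q)$ and the binary channel with $W(1|1)=1$, $W(1|0)=q$. Then $\eta_f=\frac{1-q}{2-q}<\frac12$, whereas letting $P(0)\to0$ gives $\eta_g\ge1-q$.

Below, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $f$ and $g$, and in Section II-D also on $p$. We write $\wedge$ and $\vee$ for minimum and maximum, and $\hat f(x)=f(1+|x|)$. The next facts are used without further mention.

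**Lemma 1.** Let $f$ be doubling.

- a) For $t\ge2$, $\varepsilon_f(t)\lesssim1$, $f'(2t)\asymp f'(t)$ and $f(t)\asymp tf'(t)$.
- b) $\hat f(x+y)\lesssim\hat f(x)+\hat f(y)$, and $f(1+x)\asymp\hat f(x)$ for $x\ge-\frac12$.
- c) On $(0,8]$, $f(t)\gtrsim(t-1)^2$. The reverse bound holds if $f(0)<\infty$.
- d) $B_f(s/z,t/z)\asymp B_f(s,t)$ for $1\le z\le2$.

*Proof.* For $t\ge2$, we have $f'(t)\ge\int_{t/2}^tf''\gtrsim tf''(t)$. Integrating $(\ln f')'\lesssim1/t$ gives $f'(2t)\lesssim f'(t)$. Convexity gives $\frac t2f'(t/2)\le f(t)\le tf'(t)$. These bounds and Taylor's formula on compact intervals prove a)–c). Part d) follows from (1). ∎

### C. Sufficiency

We split $g$ into the ranges on which $g'$ doubles. This is related to the truncation method of [7]. An ordinary cutoff from below would create too much Bregman divergence, so each piece is instead switched on by a power of $g'$.

**Lemma 2.** Assume the hypotheses of Theorem 2 and $\bar\kappa<\infty$. There are numbers $\mu_k>0$ and functions $\psi_k$, with $\psi_k=1$ on $(0,2]$ and $1\le\psi_k(t)\le t$ for $t\ge2$, such that
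$$\sum_k\mu_kf(\psi_k(t))\gtrsim g(t),\qquad t\ge4,\tag{8}$$
$$\sum_k\mu_kB_f(\psi_k(s),\psi_k(t))\lesssim B_g(s,t),\qquad s,t>0.\tag{9}$$

*Proof.* Suppose first that $f'$ and $g'$ are both bounded above. Then $f''\lesssim g''$ and $f(t)\asymp t\asymp g(t)$ on $[2,\infty)$. By (2), the single function $\psi(t)=1\vee(t-1)$ works.

Otherwise (7) holds for $f$ or for $g$. Together with $\bar\kappa<\infty$, it gives
$$\varepsilon_f(u)\lesssim\sqrt{t/u}\;\varepsilon_g(t),\qquad2\le u\le t.\tag{10}$$
Put $G=g'$, scaled so that $G(2)=1$. Let $t_k=G^{-1}(2^k)$, with $t_k=\infty$ if this value is not attained. For $k\ge0$ with $t_k<\infty$, and $2\le t<t_{k+1}$, define
$$\rho_k(t)=\Big(\frac{G(t)}{2^{k+1}}\Big)^4,\qquad\psi_k(t)=1+(t-2)\rho_k(t),\qquad\mu_k=\frac{2^k}{f'(t_k)}.$$
Extend $\psi_k$ continuously by constants.

If $t\ge4$ and $t_k\le t<t_{k+1}$, then $\psi_k(t)-1\ge t/32$. Hence $\mu_kf(\psi_k(t))\gtrsim2^kt\gtrsim g(t)$, which proves (8).

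For (9), let $2<t<t_{k+1}$. Since $(\ln f')'\le\bar\kappa(\ln G)'$, we have $f'(t)\le2^{\bar\kappa}f'(t_k)$. Since $\varepsilon_g\lesssim1$, we have $0\le\psi_k'\lesssim\rho_k$. The number $u=\psi_k(t)+1$ satisfies $2\vee t\rho_k(t)\le u\le t$, so (10) gives
$$f''(\psi_k(t))\asymp\frac{f'(u)\varepsilon_f(u)}{u}\lesssim f'(t_k)\,\rho_k(t)^{-3/2}\,\frac{G'(t)}{G(t)}.$$
Thus $\Theta_k=\mu_k\,f'\circ\psi_k$ satisfies
$$0\le\Theta_k\lesssim2^k,\qquad0\le\Theta_k'\lesssim2^k\rho_k^{-1/2}\,G'/G\quad\text{on }(2,t_{k+1}),$$
and it is constant on each side of this interval.

We claim that for all $t>0$ and almost all $y$,
$$\sum_k\psi_k'(y)\,|\Theta_k(y)-\Theta_k(t)|\lesssim|G(y)-G(t)|.\tag{11}$$
A term is nonzero only if $y>2$ and $2^{k+1}>G(y)$.

- If $G(t)<G(y)/2$, the left side is $\lesssim\sum_k2^k\rho_k(y)\lesssim G(y)$, which suffices.
- Otherwise $G(x)\ge G(y)/2$ for all $x\in[t,y]$. Therefore $\psi_k'(y)\Theta_k'(x)\lesssim2^{-k}G(y)G'(x)$. Sum over $k$ and integrate over $x$.

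By (1), integrating (11) over $y\in[s,t]$ gives (9). ∎

The Poincaré inequality handles the remaining values of $h$.

**Lemma 3.** Let $g$ be doubling with $g(0)<\infty$. If a network satisfies (4) with constant $\gamma\ge0$, then every admissible $h$ satisfies
$$\gamma\,\mathbb Eg(h)\lesssim\mathcal E_g(h)+\gamma\,\mathbb E[g(h);h\ge4].$$

*Proof.* Let $\chi$ be the projection of $h$ onto $[\frac12,4]$. Put $V=\mathrm{Var}(\chi)$ and $T=\mathbb E(h-4)_+$. By (2) and (4), $\gamma V\lesssim\mathcal E_g(h)$. Also $T\lesssim\mathbb E[g(h);h\ge4]$. It therefore suffices to show that
$$\mathbb E\big((h\wedge4)-1\big)^2\lesssim V+T.$$
This is immediate if $T\ge\frac14$. Otherwise $\mathbb E\chi=1-T+\mathbb E(\frac12-h)_+\ge\frac34$. Chebyshev's inequality gives $Q(h\le\frac12)\le16V$, so $|\mathbb E\chi-1|\le T+8V$. Finally,
$$\mathbb E\big((h\wedge4)-1\big)^2\le V+3|\mathbb E\chi-1|+Q(h\le\tfrac12).\qquad∎$$

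*Proof of a) ⇒ c), e) in Theorem 2.* Fix a network and an admissible $h$. Let $\xi=\psi_k(h)$ and $z=\mathbb E\xi\in[1,2]$. Lemma 1 gives $f(\xi)\lesssim f(\xi/z)+f(1/z)$. By Markov's inequality, $\xi=1$ with probability at least $\frac12$, so $f(1/z)\le2\,\mathbb Ef(\xi/z)$. Hence
$$\gamma_f\,\mathbb Ef(\xi)\lesssim\gamma_f\,\mathbb Ef(\xi/z)\le\mathcal E_f(\xi/z)\lesssim\mathcal E_f(\xi).$$
Multiply by $\mu_k$ and sum. By (8) and (9), $\gamma_f\,\mathbb E[g(h);h\ge4]\lesssim\mathcal E_g(h)$. Lemma 3 now gives $\gamma_f\lesssim\gamma_g$, and Remark 1 completes the proof. ∎

### D. The Best Exponent

For very noisy channels, $\kappa$ also determines the exponent in the comparison.

**Theorem 3.** Let $f$ and $g$ be doubling, with $g(0)<\infty$.

- a) If $p>1\vee\limsup_{t\to\infty}\kappa(t)$, then $\eta_g\lesssim\eta_f^{1/p}$ for all $(Q,W)$.
- b) Suppose also that $f''$ is nonincreasing, $f'$ is unbounded above, and $\kappa(t)\to\kappa_\infty\in[0,\infty]$. Then
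$$\sup\{c\ge0:\ \exists C\ \ \forall(Q,W),\ \eta_g\le C\eta_f^{\,c}\}=1\wedge\frac1{\kappa_\infty}.$$

*Proof.* a) We use a splitting of Marcinkiewicz type. Put $\eta=\eta_f$, and let a bar denote conditional expectation given the output. If $\xi-\mathbb E\xi\ge-1$, the test function $1+\frac12(\xi-\mathbb E\xi)$ and Jensen's inequality give
$$\mathbb E\hat f(\bar\xi-\mathbb E\xi)\lesssim\eta\,\mathbb E\hat f(\xi).\tag{12}$$
Scale $G=g'$ so that $G(8)=1$, and let $t_k=G^{-1}(2^k)$, again allowing $\infty$. The assumption on $p$ gives
$$f'(t)/f'(s)\lesssim\big(G(t)/G(s)\big)^p,\qquad2\le s\le t.\tag{13}$$
Fix $h=P/Q$ and an integer $n\ge0$, and let $\zeta_k=(h-t_{k+n})_+$.

First consider $\{\bar h<8\}$. With $\xi=(h\wedge t_n)-1$, on this event
$$g(\bar h)\lesssim1\wedge(\bar h-1)^2\lesssim\hat f(\bar\xi-\mathbb E\xi)+\bar\zeta_0+\mathbb E\zeta_0.$$
Moreover $\zeta_0\le2^{-n}g(h)$, and (13) gives $\hat f(\xi)\lesssim2^{n(p-1)}g(h)$.

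Next consider $A_k=\{t_k\le\bar h<t_{k+1}\}$ for $t_k<\infty$. Put $\xi_k=((h\wedge t_{k+n})-t_k/4)_+$, so that $h\le t_k/4+\xi_k+\zeta_k$. On $A_k$, either $\bar\zeta_k\ge\bar h/4$, or
$$\bar\xi_k-\mathbb E\xi_k\ge\bar h/2-1\ge\bar h/4.$$
Also $g(\bar h)\le2^{k+1}\bar h$ and $\hat f(\bar h/4)\gtrsim\bar hf'(t_k)$ on $A_k$. By (12),
$$\mathbb E[g(\bar h);A_k]\lesssim2^k\,\mathbb E\zeta_k+\eta\,\frac{2^k\,\mathbb E\hat f(\xi_k)}{f'(t_k)}.$$
A geometric sum gives $\sum_k2^k\zeta_k\lesssim2^{-n}g(h)$. If $\xi_k>0$, then $h>2$, $G(h)\gtrsim2^k$ and $\hat f(\xi_k)\le hf'(h\wedge t_{k+n})$. By (13) and $p>1$,
$$\sum_k\frac{2^k\hat f(\xi_k)}{f'(t_k)}\lesssim h\sum_k2^k\big(2^{-k}G(h)\wedge2^n\big)^p\lesssim2^{n(p-1)}g(h)$$
for $h>2$, and the left side vanishes otherwise.

Altogether, $\eta_g\lesssim2^{-n}+\eta\,2^{n(p-1)}$. Choose $2^{-n}\asymp\eta^{1/p}$, or let $n\to\infty$ if $\eta=0$.

b) Part a) gives the lower bound on the supremum. Erasure channels have $\eta_f=\eta_g$, which forces $c\le1$.

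Now take a binary symmetric channel with crossover probability $\frac14$, with $Q=(1-q,q)$ for small $q$, and $P=(1-qt,qt)$. Both output divergences are of order $q^2(t-1)^2$. Since $f''$ is nonincreasing, $(t-1)^2/f(t)$ is nondecreasing. Together with $D_f(P\|Q)\ge qf(t)$, this gives $\eta_f\lesssim1/f'(1/q)$. The choice $t=1/(2q)$ gives $\eta_g\gtrsim1/g'(1/q)$. By l'Hôpital's rule,
$$c\le\lim_{t\to\infty}\frac{\ln g'(t)}{\ln f'(t)}=\frac1{\kappa_\infty}.\qquad∎$$

*Proof of a) ⇒ b) ⇒ c) in Theorem 2.* Theorem 3a) gives $\eta_g\le\eta_f^{1/(2p)}$ when $\eta_f$ is below some $\eta_0>0$. For $\eta_f\ge\eta_0$, the bound c), already derived from a), gives $\eta_g\le e^{-c(1-\eta_f)}\le\eta_f^{\,c\eta_0}$. This proves b). Finally, b) implies c) because $1-x^c\ge(c\wedge1)(1-x)$ on $[0,1]$. ∎

### E. Necessity on Three Letters

Clearly c) ⇒ d) and e) ⇒ f). To finish Theorem 2, assume $\bar\kappa=\infty$. We use only that $f,g$ are doubling and that $f$ satisfies (6).

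Take $M\ge N\ge8$, and put
$$q=\frac1{4M},\qquad\delta=\tfrac12\wedge\varepsilon_f(M),\qquad Q=(1-2q,q,q)\ \text{ on }\{0,1,2\}.$$
The channel has outputs $\{0,1\}$, with
$$W(0|0)=1,\qquad W(0|1)=\delta,\qquad W(0|2)=\delta/N.$$
The chain has symmetric weights $w(0,1)=q\delta$, $w(0,2)=q\delta/N$ and $w(1,2)=q$. We treat the two networks together.

*Upper bound on $\gamma_g$.* Let $h_2=M$ and $h_1=M/N$, so that $\mathbb Eh=1$ forces $h_0\in[\frac12,1]$. For the channel, assign $h_0$ and $h_1$ to outputs 0 and 1. Since $B_g(s,t)\le(s-t)(g'(s)-g'(t))$,
$$\mathcal E_g(h)\lesssim\frac\delta N\,g'(M)+C_NMg''(M),$$
where $C_N$ depends only on $N$ and $g$. As $\mathbb Eg(h)\gtrsim g'(M)$,
$$\gamma_g\lesssim\delta/N+C_N\,\varepsilon_g(M).\tag{14}$$

*Lower bound on $\gamma_f$.* Let $J(s,t)=\frac12(f(s)+f(t))-f(\frac{s+t}2)$. This quantity increases when $[s,t]$ is enlarged. By (6),
$$J(s,t)\gtrsim t^2f''(t)\gtrsim\delta f(t)\qquad\text{if }8\le t\le4M,\ s\le t/2.\tag{15}$$
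Let $h$ be admissible, so $h_1,h_2\le4M$. Put $z=\bar h(0)$ for the channel and $z=h_0$ for the chain. Then $z\le2$. With $F=B_f(\cdot,z)$, identity (3) gives in both cases
$$\mathcal E_f(h)\ge\Gamma:=\tfrac12F(h_0)+q\delta F(h_1)+\frac{q\delta}NF(h_2)+qJ(h_1,h_2).$$

*Case 1: $z\ge\frac12$.* We claim that $F(t)\lesssim F(s)+J(s,t)/\delta$ for $s,t\in(0,4M]$.

- Suppose $t\ge8$. We have $F\asymp f$ on $[4,\infty)$. If $s\ge t/2$, then $F(t)\lesssim F(s)$. Otherwise use (15).
- Suppose $\frac18\le t\le8$, and let $s'$ be the projection of $s$ onto this interval. Then $F(t)\lesssim(t-s')^2+(s'-z)^2\lesssim J(s,t)+F(s)$.
- Suppose $t<\frac18$. If $s\le t$, then $F(t)\le F(s)$. Otherwise put $s'=s\wedge\frac14$. Doubling and (1) give $F(s'/2)\lesssim F(s')$, so
$$F(t)\le2J(s',t)+2F(s'/2)\lesssim J(s,t)+F(s').$$
If $s'\ne s$, then $F(s')\lesssim1\lesssim J(s,t)$.

The claim and (3) give $\mathbb Ef(h)\le\mathbb EF(h)\lesssim\Gamma/\delta$.

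*Case 2: $z<\frac12$.* Now $(1-2q)h_0<\frac12$. Hence $h_0\le1$ and $t:=h_1\vee h_2\ge M$.

If $h_1\ge t/2$, then $F(h_1)\ge f(h_1)\gtrsim f(t)$. Otherwise (15) applies. Either way,
$$1\lesssim qf(t)\lesssim\Gamma/\delta.$$
This bounds the contribution to $\mathbb Ef(h)$ of each $h_i\ge1$. If $h_2<1$, then $f(h_2)\le2J(h_1,h_2)+2f(t)$.

For $i\in\{0,1\}$ with $h_i\le1$, we have
$$f(h_i)\le F(h_i)+A(z),\qquad A(z):=f(z)-zf'(z)=\int_z^1xf''(x)\,dx.$$
For any $a\in(0,1)$, $A(z)\le A(a)+a|f'(z)|$. Finally, $F(t)\ge(t-1)|f'(z)|$, so $|f'(z)|\lesssim N\Gamma/\delta$.

The two cases together give $\gamma_f\gtrsim\delta/(1+A(a)+aN)$. Since $\delta\asymp\varepsilon_f(M)$, (14) yields
$$\frac{\gamma_g}{\gamma_f}\lesssim\big(1+A(a)+aN\big)\Big(\frac1N+\frac{C_N}{\kappa(M)}\Big).$$
Let $M\to\infty$ along a sequence with $\kappa(M)\to\infty$, then $N\to\infty$, and then $a\to0$. The bound tends to zero, so d) and f) fail. This completes the proof of Theorem 2. ∎

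### F. Relationships Among Power Divergences

**Corollary 1.** Let $\alpha,\beta\in\mathbb R$. There is $c>0$ with $\gamma_{f_\beta}\ge c\,\gamma_{f_\alpha}$ for all channels, or for all chains, if and only if $\beta\ge\alpha$ or $\beta>1$. If $\alpha\le\beta\le2$, then $c=1$ works for every network.

*Proof.* Let $\alpha<\beta<2$. The beta integral gives
$$t^{\beta-2}=C\int_0^\infty(t+u)^{\alpha-2}u^{\beta-\alpha-1}\,du.$$
Thus $f_\beta$ is a positive mixture of the functions $f_\alpha(\frac{t+u}{1+u})$. These substitutions are affine and preserve the mean 1, so $\gamma_{f_\beta}\ge\gamma_{f_\alpha}$. The case $\beta=2$ is (4).

The other statements follow from Theorem 2, since $\varepsilon_{f_\alpha}(t)$ has order $1$, $1/\ln t$ or $t^{\alpha-1}$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. ∎

**Remark 3.** Integral representations of this type are standard; see [2], [8]. For $\alpha=1$, Corollary 1 gives the implication of [5] with no loss in the constant.

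## III. Contraction of Relative Entropy

The functionals $\mathrm{Ent}_g$ with $1/g''$ concave are subadditive on product spaces [9], [10]. They are also the admissible entropies of the Bakry–Émery method [11]. We show that relative entropy controls all of them with one constant.

### A. Channels and Markov Chains

**Theorem 4.** Let $g\in C^2$ be a generator with $g''>0$ and $1/g''$ concave. Then $\gamma_g\ge\frac12\gamma_r$ for every network. In particular,
$$1-\eta_g\ge\tfrac12(1-\eta_r),\qquad\lambda_g\ge\tfrac12\lambda_r.$$

*Proof.* Scale $\theta=1/g''$ so that $\theta(1)=1$. Being positive and concave, $\theta$ is nondecreasing and satisfies $\theta(t)\ge t$ on $(0,1]$. It has a supporting line $\ell(t)=1+\beta(t-1)\ge\theta(t)$ with $0\le\beta\le1$.

Let $F$ be the generator with $F''=1/\ell$. Then
$$\gamma_r\,\mathrm{Ent}_F(\xi)\le\mathcal E_F(\xi)\qquad\text{for all }\xi>0.\tag{16}$$
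For $\beta>0$, this is the homogeneous inequality $\gamma_r\mathrm{Ent}_r\le\mathcal E_r$ applied to $\ell(\xi)$. For $\beta=0$, it is (4).

The ratio $\theta/\ell$ is quasi-concave, with its maximum at 1. Hence $\rho=\ell/\theta$ is nondecreasing on $[1,\infty)$, where also $\rho'\le\beta/\theta\le1$ almost everywhere. Moreover,
$$g''(t)\ge F''(t)\Big(1+\int_1^\infty1\{t>b\}\,d\rho(b)\Big),\tag{17}$$
with equality for $t\ge1$. For admissible $h$, (2), (16) and (17) give
$$\mathcal E_g(h)\ge\gamma_r\big(\mathbb EF(h)+I\big),\qquad I=\int_1^\infty\mathrm{Ent}_F(h\vee b)\,d\rho(b).\tag{18}$$

Let $T_b=\mathbb E(h-b)_+\le1$. By (3) and the equality in (17),
$$\mathbb Eg(h\vee1)=\mathbb EF(h\vee1)+I+\int_1^\infty B_F(b+T_b,b)\,d\rho(b).$$
The last integral is at most $\int_1^\infty\frac{T_b}{2\ell(b)}\,db=\frac12\mathbb EF(h\vee1)$. For $t\le1$, we have $g(t)\le r(t)\le(1-t)^2\le2F(t)$. Therefore $\mathbb Eg(h)\le2(\mathbb EF(h)+I)$, and (18) finishes the proof. ∎

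**Remark 4.** Block factorization of entropy is a lower bound on $1-\eta_r$ for the channel that erases a random block of coordinates. Theorem 4 transfers every such bound to the whole class. We do not know whether $\frac12$ is optimal.

### B. Diffusions

When a chain rule is available there is no loss, and concavity of $1/g''$ is also necessary. For a probability measure $Q$ on $\mathbb R^n$, consider
$$\mathrm{Ent}_g(h)\le C\,\mathbb E\big[g''(h)|\nabla h|^2\big]\tag{19}$$
for all Lipschitz $C^1$ functions $h$ with values in a compact subset of $(0,\infty)$. For $g=r$, this is the log-Sobolev inequality.

**Theorem 5.** Let $g\in C^4$ be a generator with $g''>0$. The log-Sobolev inequality implies (19) with the same constant, for all $n$, $Q$ and $C$, if and only if $1/g''$ is concave.

*Proof.* Suppose $\theta=1/g''$ is concave. Replacing it by $\theta(t)+\epsilon t$ and later letting $\epsilon\to0$, we may assume $\theta'>0$. Let $R=2\sqrt\theta/\theta'$. For $\tau>0$, define
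$$v(t)=R(\tau)+\int_\tau^t\theta^{-1/2},\qquad\psi=\psi_\tau=v^2/4.$$
Concavity gives $R'\ge v'$. Hence $v\ge R>0$ to the left of $\tau$, and $0<v\le R$ to its right. Direct calculation gives
$$\psi'>0,\qquad(\psi')^2=\psi g'',\qquad\psi''=\frac{1-v/R}{2\theta}.$$
So $\psi'$ is nondecreasing as one moves away from $\tau$ in either direction. By (1),
$$B_r(\psi(s),\psi(\tau))=\int_{[s,\tau]}\int_{[y,\tau]}\frac{\psi'(y)}{\psi'(x)}\,g''(x)\,dx\,dy\ \ge\ B_g(s,\tau).$$
The continuous function $\tau\mapsto\mathbb E\psi_\tau(h)-\psi_\tau(\tau)$ is nonnegative at $\inf h$ and nonpositive at $\sup h$. Choose $\tau$ where it vanishes. By (3),
$$\mathrm{Ent}_g(h)\le\mathbb EB_g(h,\tau)\le\mathrm{Ent}_r(\psi(h))\le C\,\mathbb E\big[g''(h)|\nabla h|^2\big].$$

For the converse, the standard Gaussian law satisfies the log-Sobolev inequality with $C=\frac12$ [12]. Take $h(x)=\tau+\epsilon x+b\epsilon^2(x^2-1)$, with $x$ smoothly truncated beyond $|x|=\epsilon^{-1/2}$. By Taylor's formula, the right side of (19) minus the left side is
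$$\epsilon^4\big(g''(\tau)b^2+g'''(\tau)b+\tfrac18g''''(\tau)\big)+o(\epsilon^4).$$
Nonnegativity for every $b$ and $\tau$ forces $2(g''')^2\le g''g''''$, which is $(1/g'')''\le0$. ∎

**Remark 5.** Under a curvature condition on $Q$, (19) for this class is proved in [10], [11]. The implication from the log-Sobolev inequality alone is known for powers [9].

### C. Relative Entropy and Small Sets

The quantity $\varepsilon_r(t)=1/\ln t$ suggests that, on a set of mass $1/t$, relative entropy behaves like the power $1+1/\ln t$. The next theorem makes this precise.

For $p>1$, let $B_p$ and $\mathcal E_p$ correspond to the function $t^p$ on $[0,\infty)$. For a nonempty subset $S$ of the support of $Q$ with $Q(S)\le\frac12$, put
$$\Lambda_p(S)=\inf_\xi\frac{\mathcal E_p(\xi)}{\mathbb E\xi^p},\qquad p(S)=1+\frac1{\log_2(1/Q(S))}.$$
The infimum is over $\xi\ge0$ with $\mathbb E\xi>0$ that vanish $Q$-almost surely outside $S$. For a channel, $\Lambda_p(S)=1-\sup_\xi\mathbb E\bar\xi^{\,p}/\mathbb E\xi^p$.

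**Theorem 6.** There is a universal $c>0$ such that every network satisfies
$$c\,\Lambda\le\gamma_r\le2\Lambda,\qquad\Lambda=\min_{0<Q(S)\le1/2}\Lambda_{p(S)}(S).$$

*Proof.* Let $p=p(S)\le2$. Corollary 1, homogeneity and continuity give
$$\gamma_r\big(\mathbb E\xi^p-(\mathbb E\xi)^p\big)\le\mathcal E_p(\xi).$$
By Hölder's inequality, $(\mathbb E\xi)^p\le Q(S)^{p-1}\mathbb E\xi^p=\frac12\mathbb E\xi^p$. This proves the upper bound.

For $1<p'<p$, the function $t^p$ is a positive mixture of the functions $(t-u)_+^{p'}$, $u>0$. By (2), $\Lambda_p(S)$ is therefore nondecreasing in $p$. Applying $\Lambda_2(S)\ge\Lambda$ to the positive and negative parts of $\chi$ minus a median gives (4) with $\gamma=\Lambda$. By Lemma 3, it remains to prove $\Lambda\,\mathbb E[r(h);h\ge4]\lesssim\mathcal E_r(h)$ for admissible $h$.

For $k\ge0$, put
$$t_k=2^{2^k},\qquad p_k=1+2^{-k},\qquad\sigma_k(t)=2^{-k}\log_2t-1.$$
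Let $\psi_k(t)=t\sigma_k(t)^2$ on $[t_k,t_{k+2}]$, extended continuously by constants. Since $Q(h>t_k)\le1/t_k$,
$$\Lambda\,\mathbb E\psi_k(h)^{p_k}\le\mathcal E_{p_k}(\psi_k(h)).\tag{20}$$

Let $\Theta_k=p_k\psi_k^{p_k-1}$. On $(t_k,t_{k+2})$ we have $0<\sigma_k<3$, and
$$\psi_k'\lesssim\sigma_k,\qquad\Theta_k\lesssim1,\qquad\Theta_k'\lesssim\sigma_k'/\sigma_k.$$
For $y$ in this interval and any $t>0$, distinguish whether $\sigma_k(t)<\sigma_k(y)/2$. If so, use the first two bounds. If not, use the first and third. In both cases,
$$\psi_k'(y)\,|\Theta_k(y)-\Theta_k(t)|\lesssim|\sigma_k(y)-\sigma_k(t)|\lesssim2^{-k}|\ln y-\ln t|.$$
Each $y$ lies in at most two of the intervals $(t_k,t_{k+2})$. Hence (1) gives
$$\sum_k2^kB_{p_k}(\psi_k(s),\psi_k(t))\lesssim B_r(s,t).$$
On $[t_{k+1},t_{k+2}]$ we have $2^k\psi_k(t)^{p_k}\ge2^kt\gtrsim r(t)$, and these intervals cover $[4,\infty)$. Multiplying (20) by $2^k$ and summing completes the proof. ∎

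**Remark 6.** The log-Sobolev constant of a reversible chain is characterized, up to constants, by the quadratic Dirichlet eigenvalues of small sets [13], [14]. Theorem 6 is the counterpart for the modified log-Sobolev constant, and it does not require reversibility.

## References

[1] I. Sason and S. Verdú, "$f$-divergence inequalities via functional domination," *Proc. ICSEE*, 2016. arXiv:1610.09110.

[2] M.-D. Choi, M. B. Ruskai and E. Seneta, "Equivalence of certain entropy contraction coefficients," *Linear Algebra Appl.*, vol. 208/209, 1994.

[3] M. Raginsky, "Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] A. Makur and L. Zheng, "Linear bounds between contraction coefficients for $f$-divergences," arXiv:1510.01844.

[5] R. Adamczak, B. Polaczyk and M. Strzelecki, "Modified log-Sobolev inequalities, Beckner inequalities and moment estimates," *J. Funct. Anal.*, vol. 282, 2022.

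[6] P. Cattiaux and A. Guillin, "Trends to equilibrium in total variation distance," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 45, 2009.

[7] D. Bakry, T. Coulhon, M. Ledoux and L. Saloff-Coste, "Sobolev inequalities in disguise," *Indiana Univ. Math. J.*, vol. 44, 1995.

[8] T. Nishiyama and I. Sason, "On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications," *Entropy*, vol. 22, 2020.

[9] R. Latała and K. Oleszkiewicz, "Between Sobolev and Poincaré," *Lecture Notes in Math.*, vol. 1745, 2000.

[10] D. Chafaï, "Entropies, convexity, and functional inequalities," *J. Math. Kyoto Univ.*, vol. 44, 2004.

[11] A. Arnold, P. Markowich, G. Toscani and A. Unterreiter, "On convex Sobolev inequalities and the rate of convergence to equilibrium for Fokker–Planck type equations," *Comm. Partial Differential Equations*, vol. 26, 2001.

[12] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

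[13] S. Goel, R. Montenegro and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

[14] J. Hermon and Y. Peres, "A characterization of $L_2$ mixing and hypercontractivity via hitting times and maximal inequalities," *Probab. Theory Related Fields*, vol. 170, 2018.
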